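# Risk aversion and patience in one-armed bandit problems: general discounting and exact comparison conditions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

At each date, a decision-maker chooses between a certain arm and a random arm, whose state moves only when it is selected. The criterion is $\mathbb{E}[\sum_t a_t U(G_t)]$, where $G_t$ is the gain, $U$ the utility function and $(a_t)$ the discount sequence. We call a decision-maker (M) *more cautious* than a decision-maker (L) if (L) selects the random arm at every date and state where (M) does. Chancelier, De Lara and de Palma [3, Theorem 1] proved that this holds when the rewards of (M) are dominated by a concave transformation of those of (L), provided that both use the same geometric sequence $a_t=\rho^t$. We improve their theorem in three ways.

First, we allow two different, non-geometric discount sequences, assumed positive, nonincreasing and summable. The conclusion of [3] holds if the sequence of (L) is a concave nondecreasing transformation, vanishing at zero, of that of (M). In particular, it holds for every common sequence. In *learning problems*, where gains are independent draws from an unknown law, it is enough that (L) be *more patient*, meaning that the ratio of the sequence of (L) to that of (M) is nondecreasing.

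Second, in the geometric setting of [3], we give a necessary and sufficient condition on the rewards for the comparison to hold for all transition kernels. It is S-shaped rather than concave, and is strictly weaker than the assumption of [3] for every $\rho$. It also settles, in the same sense, a question left open in [3]: when does the choice of the certain arm by (M) entail the same choice by (L)?

Third, we characterize comparative caution when utility and discount functions are continuous and strictly monotone, and when problems may have any calendar of decision dates. Then (M) is more cautious in all learning problems if and only if (M) is more risk averse and less patient. And (M) is more cautious in all problems if and only if (M) is *more* averse to risk on gains and *less* averse to risk on the date at which a prize is received.

The proof in [3] uses the Gittins index [6], hence the reduction of the bandit to a stopping problem. For stopping problems, and for control problems with a final stopping decision, the effect of patience was established by Quah and Strulovici [10]. These two works are the closest to ours. However, Berry and Fristedt [1, 2] showed that learning problems reduce in general to stopping problems only for *regular* discount sequences, those with log-concave tail sums. This excludes generalized hyperbolic discounting and nontrivial mixtures of geometric sequences. Without regularity, it may be optimal to leave the random arm and come back later, and this is the case that needs a new argument. Monotonicity in the certain reward is treated for nonincreasing sequences in [2, Chapter 5], and monotonicity in the prior in [13]. Keller, Novák and Willems [7] showed that risk aversion can increase experimentation in a continuous-time model with lump-sum payoffs, which is not of the present form. We have not found the three results above in the literature.

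As an example, take a firm which can either sell an established product or try a new one, and which can suspend the trial at no cost. If trials only reveal an unknown demand, a more patient and less risk averse manager has, at every date, run at least as many trials. If trials are investments, with costs first and returns later, such a manager may start strictly later. What rules this out in every problem is a condition on the curvature of the discount functions.

Section 2 compares decision-makers with abstract rewards (Theorems 1 and 2). Section 3 turns to utility and discount functions (Theorem 3 and Proposition 4).

## 2 Comparison of rewards, discount sequences and strategies

The set of dates $\mathbb{T}$ is $\{0,\ldots,H-1\}$ or $\mathbb{N}$. The random arm $R$ has a standard Borel state space $\mathbb{S}$ and a transition kernel $P$. We denote by $S_n$ its state after $n$ selections, and set $\mathcal{F}_n=\sigma(S_0,\ldots,S_n)$. Decision-maker $i\in\{M,L\}$ receives $\Psi_C^i\in\mathbb{R}$ from the certain arm $C$, and the measurable reward $\Psi_R^i(s)$ from the random arm in state $s$. The *net rewards* are
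$$x=\Psi_R^M-\Psi_C^M,\qquad y=\Psi_R^L-\Psi_C^L,$$
and we write $x_n=x(S_n)$ and $y_n=y(S_n)$.

The discount sequences are $(a_t)$ for (M) and $(b_t)$ for (L). They are positive, nonincreasing and summable on $\mathbb{T}$, and are set to zero outside $\mathbb{T}$, including at $t=\infty$. We assume that, from every initial state $s$, all $x_n$ and $y_n$ are integrable and
$$\sum_{n\geq0}(a_n+b_n)\,\mathbb{E}_s\big[|x_n|+|y_n|\big]<\infty. \tag{1}$$
This holds whenever the rewards are bounded.

Nothing is observed on the certain arm. A strategy can therefore be described by the dates at which it selects the random arm, in the spirit of the time changes of [8]. A *schedule from date $t$* is a sequence $T=(T_n)_{n\geq0}$ with values in $\mathbb{T}\cup\{\infty\}$ such that
$$T_0\geq t,\qquad T_{n+1}\geq T_n+1,\qquad T_n\text{ is }\mathcal{F}_n\text{-measurable}.$$
Here $T_n$ is the date at which the arm is selected in state $S_n$. Up to additive constants, the two criteria are
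$$J^M(T)=\mathbb{E}_s\Big[\sum_{n\geq0}a_{T_n}x_n\Big],\qquad J^L(T)=\mathbb{E}_s\Big[\sum_{n\geq0}b_{T_n}y_n\Big]. \tag{2}$$

Since $T_n\geq n$, these series converge absolutely. Moreover, the dates from $v$ onward contribute at most $\sum_n a_{\max(n,v)}\mathbb{E}_s|x_n|$ in absolute value to $J^M(T)$, and this bound tends to zero as $v\to\infty$. The same holds for $J^L$. Backward induction thus passes to the infinite horizon: the dynamic programming equation holds and optimal schedules exist.

A decision-maker *selects the random arm at $(t,s)$* if some optimal schedule from date $t$ and state $s$ has $T_0=t$. Ties are thus resolved in favor of $R$, as in [3]. Discount weights are attached to dates, so that optimal plans are time consistent. We do not consider games between successive selves.

**Theorem 1** *Assume that there is a constant $k>0$ such that*
$$x(s)\leq k\,y(s)\qquad\forall s\in\mathbb{S}, \tag{3}$$
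*and that one of the following conditions holds:*

*(A) $b_t=\psi(a_t)$ for all $t$, where $\psi:[0,a_0]\to\mathbb{R}$ is concave and nondecreasing, with $\psi(0)=0$;*

*(B) the ratio $b_t/a_t$ is nondecreasing on $\mathbb{T}$, and $P\Psi_R^M\geq\Psi_R^M$.*

*Then (M) is more cautious than (L).*

Condition (3) is equivalent to the assumption of [3], namely that $\Psi_C^M\geq\varphi(\Psi_C^L)$ and $\Psi_R^M\leq\varphi\circ\Psi_R^L$ for some concave, strictly increasing $\varphi:\mathbb{R}\to\mathbb{R}$. In one direction, take for $k$ a supergradient of $\varphi$ at $\Psi_C^L$. In the other, take $\varphi$ affine. The theorem of [3] is thus the case $a_t=b_t=\rho^t$ of (A).

The conclusion has a pathwise form. Let both decision-makers face the same realization of $(S_n)$. Whenever they have made equally many selections of $R$, they are in the same state, so (M) cannot overtake (L). Hence, at every date, (L) has selected the random arm at least as often as (M).

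**Proof.** Fix $(t,s)$. Let $T$ be optimal for (M), with $T_0=t$, and let $\Theta$ be optimal for (L). We show that the termwise minimum $T\wedge\Theta$, which starts at date $t$, is optimal for (L).

*Step 1: exchange of schedules.* We use the lattice argument of Topkis [11]. Both $T\wedge\Theta$ and $\Sigma:=T\vee\Theta$ are schedules, and (2) gives
$$J^L(T\wedge\Theta)+J^L(\Sigma)=J^L(T)+J^L(\Theta).$$
Since $b_{T_n}\geq b_{\Sigma_n}$, we deduce from (3) that
$$J^L(T\wedge\Theta)-J^L(\Theta)=\mathbb{E}_s\Big[\sum_n(b_{T_n}-b_{\Sigma_n})y_n\Big]\geq\frac1k\,\mathbb{E}_s\Big[\sum_n(b_{T_n}-b_{\Sigma_n})x_n\Big].$$
It therefore suffices to prove that
$$\mathbb{E}_s\Big[\sum_n(b_{T_n}-b_{\Sigma_n})x_n\Big]\geq0. \tag{4}$$

*Step 2: proof of (4) under (A).* Set $\delta_n=a_{T_n}-a_{\Sigma_n}\geq0$. Let $\tau$ be an $(\mathcal{F}_n)$-stopping time, possibly infinite. The sequence equal to $T_n$ for $n<\tau$ and to $\Sigma_n$ for $n\geq\tau$ is a schedule, because $\Sigma\geq T$. By optimality of $T$,
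$$\mathbb{E}_s\Big[\sum_{n\geq\tau}\delta_nx_n\Big]\geq0. \tag{5}$$

Define $r_n=(b_{T_n}-b_{\Sigma_n})/\delta_n$ if $\delta_n>0$, and $r_n=0$ otherwise. When $\delta_n>0$, the number $r_n\geq0$ is the slope of the chord of $\psi$ over $[a_{\Sigma_n},a_{T_n}]$. Both endpoints are nonincreasing in $n$ and $\psi$ is concave, so $r_n$ is nondecreasing along the indices where $\delta_n>0$. When $\delta_n=0$, we have $b_{T_n}=b_{\Sigma_n}$. The adapted nondecreasing process $\bar r_n=\max_{j\leq n}r_j$ therefore satisfies
$$b_{T_n}-b_{\Sigma_n}=\bar r_n\delta_n\qquad\forall n.$$
Applying (5) to the stopping times $\tau_\lambda=\inf\{n:\bar r_n>\lambda\}$, we obtain
$$\mathbb{E}_s\Big[\sum_n\bar r_n\delta_nx_n\Big]=\int_0^\infty\mathbb{E}_s\Big[\sum_{n\geq\tau_\lambda}\delta_nx_n\Big]\,d\lambda\geq0.$$
Fubini's theorem applies by (1), since $0\leq\bar r_n\delta_n\leq b_n$. This proves (4).

*Step 3: proof of (4) under (B).* Now $(x_n)$ is a submartingale. Fix $v\in\mathbb{T}$ with $v\geq t$, and introduce the stopping times
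$$N=\min\{n:T_n\geq v\},\qquad K=\min\{n:\Sigma_n\geq v\},$$
which satisfy $K\leq N\leq v$. Let $T'$ use the dates of $T$ before $v$, and the dates of $\Sigma$ from $v$ onward:
$$T'_n=T_n\quad(n<N),\qquad T'_{N+j}=\Sigma_{K+j}\quad(j\geq0).$$
For $m\leq l\leq n$, the event $\{N=l,K=m\}$ belongs to $\mathcal{F}_n$, and on it $T'_n=\Sigma_{n-l+m}$, which is $\mathcal{F}_n$-measurable. Also, $T_n<v\leq\Sigma_K$ for $n<N$. Thus $T'$ is a schedule, and
$$\begin{aligned}
\mathbb{E}_s\Big[\sum_{n\geq N}a_{T_n}x_n\Big]&\geq\sum_{j\geq0}\mathbb{E}_s\big[a_{\Sigma_{K+j}}\,x_{N+j}\big]&&\text{since }J^M(T)\geq J^M(T')\\
&\geq\sum_{j\geq0}\mathbb{E}_s\big[a_{\Sigma_{K+j}}\,x_{K+j}\big]&&\text{by optional sampling.}
\end{aligned}$$
In the second line, $K+j\leq N+j$ are bounded stopping times, and $a_{\Sigma_{K+j}}$ is nonnegative, bounded and $\mathcal{F}_{K+j}$-measurable. We have shown that
$$\mathbb{E}_s\Big[\sum_n\big(a_{T_n}\mathbf{1}_{\{T_n\geq v\}}-a_{\Sigma_n}\mathbf{1}_{\{\Sigma_n\geq v\}}\big)x_n\Big]\geq0. \tag{6}$$

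We conclude by a summation by parts, as is done for stopping problems in [10]. Let $w_t=b_t/a_t$, and $w_v=b_v/a_v-b_{v-1}/a_{v-1}$ for $v\in\mathbb{T}$, $v>t$. These weights are nonnegative, and $b_u=\sum_v w_va_u\mathbf{1}_{\{u\geq v\}}$ for all $u\geq t$, including $u=\infty$. Multiplying (6) by $w_v$ and summing over $v$ gives (4). The sums converge absolutely by (1). □

Two features of the model cannot be dropped. In both examples below, the arms follow deterministic sequences of rewards and the certain reward is zero.

- *Nonincreasing discounting.* Take $a=b=(1,2)$, with successive rewards $(1,1)$ for (M) and $(3,1)$ for (L). Then (M) selects $R$ at date 0. But (L) obtains 5 by doing so, and 6 by waiting.
- *A single random arm.* Take $a=b=(2,1,1)$ and two arms whose rewards for (L) are $(-10,20,0)$ and $(-1,0,5)$. Let (M) transform rewards by $\varphi(z)=\min(z,2z)$. The only plan of positive value for (M) selects the second arm three times. But (L) obtains 10 by starting with the certain arm, and at most 8 otherwise.

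We now return to the setting of [3], and find the exact condition that replaces (3).

**Theorem 2** *Let $\mathbb{T}=\mathbb{N}$ and $a_t=b_t=\rho^t$ with $0<\rho<1$, and set $\beta=\rho/(1-\rho)$. Fix the state space and the rewards. The following are equivalent.*

*(i) For every kernel $P$ on $\mathbb{S}$ satisfying (1), (M) is more cautious than (L).*

*(ii) There is a convex function $g:[0,\infty)\to[0,\infty]$ with $g(0)=0$ such that, for all $s\in\mathbb{S}$,*
$$y(s)\geq\begin{cases}g\big(x(s)\big)&\text{if }x(s)\geq0,\\ -\beta\,g\big(-x(s)/\beta\big)&\text{if }x(s)<0.\end{cases} \tag{7}$$

*When they hold, one may take for $g$ the function*
$$g_*(u)=\inf\Big\{\sum_jp_jy(s_j)\ :\ x(s_j)\geq0,\ p_j\geq0,\ \sum_jp_j\leq1,\ \sum_jp_jx(s_j)=u\Big\},$$
*where the sums are finite and $\inf\emptyset=\infty$.*

The assumption of [3] is the linear case $g(u)=u/k$. As for the question left open there, "(L) selects $C$ whenever (M) does" means that (L) is more cautious than (M). It thus holds for all kernels if and only if (ii) holds with $x$ and $y$ exchanged.

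**Proof.** Let $V^M$ be the value function of (M) at date 0, multiplied by $1-\rho$, and let
$$Q^M=(1-\rho)x+\rho PV^M.$$
Dynamic programming gives $V^M=\max(\rho V^M,Q^M)$. Since $V^M\geq0$, it follows that $V^M=(Q^M)^+$, and that (M) selects $R$ exactly when $Q^M\geq0$. Likewise, $V^M$ is the nondecreasing limit of the finite-horizon values
$$V_0^M=0,\qquad V_{n+1}^M=\big((1-\rho)x+\rho PV_n^M\big)^+.$$
We use the same notation for (L).

*(ii) implies (i).* Since $g$ is convex and nonnegative with $g(0)=0$, it is nondecreasing and superadditive, and $g(\rho u)\leq\rho g(u)$. We claim that, for every state $s$ and all real numbers $u\geq0$ and $v\geq g(u)$,
$$q:=(1-\rho)x(s)+\rho u\geq0\quad\Longrightarrow\quad(1-\rho)y(s)+\rho v\geq g(q). \tag{8}$$
If $x(s)\geq0$, this follows from (7) and convexity. If $x(s)<0$, set $u_0=-x(s)/\beta$. Then $q=\rho(u-u_0)$, so that $u_0\leq u$ and $g(u_0)$ is finite. We obtain
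$$\begin{aligned}
(1-\rho)y(s)+\rho v&\geq\rho\big(g(u)-g(u_0)\big)&&\text{by (7)}\\
&\geq\rho\,g(u-u_0)&&\text{by superadditivity}\\
&\geq g(q),
\end{aligned}$$
which proves (8).

Next, $V_n^L\geq g(V_n^M)$ for all $n$. This is clear for $n=0$. If it holds for $n$, Jensen's inequality gives $PV_n^L\geq g(PV_n^M)$. The inequality for $n+1$ then follows from (8) where $V_{n+1}^M>0$, and from $g(0)=0$ elsewhere.

To pass to the limit, let $m=\sup\{u:g(u)<\infty\}$. By (7) we have $x\leq m$, hence $V^M\leq m$. The inequality $V^L(s)\geq g(V^M(s))$ is trivial if $V^M(s)=0$, and follows from the continuity of $g$ on $(0,m)$ if $0<V^M(s)<m$. If $V^M(s)=m>0$, the equation $V^M(s)=Q^M(s)$ forces $x(s)=m$ and $V^M(S_1)=m$ almost surely. By induction, $x_n=m$ almost surely for all $n$. Then $y_n\geq g(m)$ for all $n$, so that again $V^L(s)\geq g(m)$.

Thus $V^L\geq g(V^M)$, and $PV^L\geq g(PV^M)$ by Jensen's inequality. By (8), $Q^M(s)\geq0$ implies $Q^L(s)\geq g(Q^M(s))\geq0$.

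*(i) implies (ii).* The kernel for which all states are absorbing shows that $x(s)\geq0$ implies $y(s)\geq0$. Hence $g_*$ is nonnegative and $g_*(0)=0$. By construction, it is convex and satisfies the first line of (7).

Let $x(s)<0$ and $u=-x(s)/\beta$. The second line of (7) is trivial if $g_*(u)=\infty$. Otherwise, take any family $(p_j,s_j)$ admissible in the definition of $g_*(u)$. Consider the kernel which moves from $s$ to $s_j$ with probability $p_j$, stays at $s$ with the remaining probability $p$, and makes all other states absorbing. It satisfies (1), and $V^M(s_j)=x(s_j)$, $V^L(s_j)=y(s_j)$. We have
$$Q^M(s)\geq(1-\rho)x(s)+\rho u=0.$$
By (i), $V^L(s)=Q^L(s)\geq0$, and therefore
$$0\leq(1-\rho p)\,Q^L(s)=(1-\rho)y(s)+\rho\sum_jp_jy(s_j).$$
Taking the infimum over the families gives $y(s)\geq-\beta g_*(u)$. □

To see that (7) is strictly weaker than (3), let the state $s\in[-1,1]$ be the net gain of the next selection. Let $y(s)=s$, and give (M) the S-shaped valuation of [12]:
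$$x(s)=s^\alpha\quad(s\geq0),\qquad x(s)=-\lambda|s|^\alpha\quad(s<0),$$
with $0<\alpha<1$ and $\lambda>0$. Condition (3) fails for small $s>0$, whatever $k$. Here $g_*(u)=u^{1/\alpha}$ on $[0,1]$ and $g_*=\infty$ beyond. By Theorem 2, (M) is more cautious for all kernels if and only if
$$\lambda\geq\Big(\frac{\rho}{1-\rho}\Big)^{1-\alpha}.$$
With the estimates $\alpha=0.88$ and $\lambda=2.25$ of [12], this holds for all $\rho\leq0.998$ and fails for $\rho=0.999$.

## 3 Risk aversion, patience and optimal strategies

Decision-maker $i$ is now described by a continuous, strictly increasing utility function $U^i$ on a common open interval of gains, and by a continuous, strictly decreasing discount function $D^i$ from $[0,\infty)$ onto $(0,1]$. We define $\varphi$ and $\psi$ by
$$U^M=\varphi\circ U^L,\qquad D^L=\psi\circ D^M,\qquad\psi(0)=0.$$
Both functions are continuous and strictly increasing.

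Concavity of $\varphi$ means that (M) is more risk averse than (L) in the Arrow–Pratt sense [9]. A fixed prize received at a random time $\theta$ is evaluated by $\mathbb{E}[D^i(\theta)]$, so $D^i$ acts as a utility function over dates [4, 5]. Concavity of $\psi$ thus means that (L) is the more averse to risk on dates. It implies that $D^L/D^M$ is nondecreasing, that is, that (L) is more patient.

A *problem* consists of a finite or infinite calendar $0\leq\theta_0<\theta_1<\cdots$, a certain gain $c$, and a random arm whose state determines the law of the next gain $G$ and summarizes the available information. We set
$$a_t=D^M(\theta_t),\qquad b_t=D^L(\theta_t),\qquad\Psi_C^i=U^i(c),\qquad\Psi_R^i(s)=\mathbb{E}_s[U^i(G)].$$
We require these expectations to be finite, and the summability and integrability assumptions of Section 2 to hold. In a *learning problem*, the gains of the random arm are independent draws from an unknown law, and the state is the posterior on this law. This is the model of [3, Section 3].

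**Theorem 3** *Let the utility and discount functions be as above.*

*(i) (M) is more cautious than (L) in every learning problem, on every calendar, if and only if $\varphi$ is concave and $D^L/D^M$ is nondecreasing.*

*(ii) (M) is more cautious than (L) in every problem, on every calendar, if and only if $\varphi$ and $\psi$ are concave.*

The proof shows that, when the conditions fail, a counterexample exists with two dates in case (i), and with three dates in case (ii).

**Proof.** *Step 1: sufficiency.* Let $k>0$ be a supergradient of $\varphi$ at $U^L(c)$. Then
$$U^M(G)-U^M(c)\leq k\big(U^L(G)-U^L(c)\big),$$
and taking expectations gives (3). If $\psi$ is concave, (A) holds. In a learning problem, $P\Psi_R^M=\Psi_R^M$ by the tower property, so (B) holds when $D^L/D^M$ is nondecreasing. Theorem 1 applies in both cases.

From now on, assume that (M) is more cautious throughout the class of problems considered.

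*Step 2: $\varphi$ is concave.* On any admissible calendar, let the gains be independent with a known two-point law. Each decision-maker then selects $R$ exactly when the net reward is nonnegative. Choose $c$ such that $U^M(c)=\mathbb{E}[U^M(G)]$. Then (M) selects $R$, hence $\mathbb{E}[U^L(G)]\geq U^L(c)$, and
$$\varphi\big(\mathbb{E}[U^L(G)]\big)\geq U^M(c)=\mathbb{E}\big[\varphi(U^L(G))\big].$$
Since the two-point law is arbitrary, $\varphi$ is concave.

*Step 3: reduction to linear utilities.* Consider a problem of the class with certain gain zero and finitely many possible real gains, evaluated by both decision-makers with the identity as utility. Call it a *reversal* if, at some $(t,s)$, (M) strictly prefers $R$ and (L) strictly prefers $C$. We claim that no reversal exists.

Choose $c$ such that $\varphi$ is differentiable at $U^L(c)$. The derivative $k$ is positive, because $\varphi$ is concave and strictly increasing on an open interval. For small $\varepsilon>0$, replace each gain $z$ of a reversal by $(U^L)^{-1}(U^L(c)+\varepsilon z)$. This map is injective, so it preserves the information and the class of the problem.

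With the true utilities, the net utility of the new gain is $\varepsilon z$ for (L), and $k\varepsilon(z+o(1))$ for (M), uniformly over the finitely many $z$. The discount sequences are summable. Hence, after division by $\varepsilon$ and $k\varepsilon$ respectively, the criteria converge to those of the reversal, uniformly over schedules. Both strict preferences persist for small $\varepsilon$, a contradiction.

We use two test arms, depending on a parameter $r>0$.

- The gains of the *first arm* are either all equal to $2$ or all equal to $-2-2r$, each case having probability $1/2$. This gives a learning problem.
- The *second arm* has the deterministic gains $-r,1,0,0,\ldots$

For the sequence $a$, the best values among schedules whose first selection occurs at date $u$ are respectively
$$F_a^1(u)=-ra_u+\sum_{v>u}a_v,\qquad F_a^2(u)=-ra_u+a_{u+1}. \tag{9}$$
The same formulas hold for $b$. Never selecting $R$ has value zero.

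*Step 4: necessity in (i).* If $D^L/D^M$ is not nondecreasing, there are a two-date calendar and a number $r$ with $b_1/b_0<r<a_1/a_0$. Then $F_a^1(0)>0>F_a^1(1)$, whereas $F_b^1(0)<0$. This is a reversal, contrary to Step 3.

*Step 5: necessity in (ii).* Let $0<u<v\leq1$ and $q=\sqrt{u/v}$. Choose the three-date calendar for which $a=(v,\sqrt{uv},u)=(v,qv,q^2v)$. For $0<r<q$,
$$F_a^2(0)=v(q-r)>F_a^2(1)=qv(q-r)>0>F_a^2(2).$$
So (M) strictly prefers $R$ at date 0. By Step 3, $F_b^2(0)\geq F_b^2(1)$, that is, $b_1-b_2\geq r(b_0-b_1)$. Letting $r$ increase to $q=(a_1-a_2)/(a_0-a_1)$, we obtain
$$\frac{b_1-b_2}{a_1-a_2}\geq\frac{b_0-b_1}{a_0-a_1}.$$
Thus, at the point $\sqrt{uv}$, the function $\psi$ lies on or above its chord over $[u,v]$.

Suppose that $\psi$ is not concave on $(0,1]$. Then it lies strictly below one of its chords at some point. By continuity, the nearest points $u<v$ of contact with that chord, on either side, are such that $\psi$ lies strictly below its chord over $[u,v]$ on all of $(u,v)$. This is a contradiction. So $\psi$ is concave on $(0,1]$, and on $[0,1]$ by continuity. □

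Steps 4 and 5 vary the calendar, and we do not claim that (A) and (B) are necessary on an arbitrary fixed calendar. However, the usual calendar suffices when (M) discounts by a mixture of geometric sequences. This covers the geometric case and the generalized hyperbolic sequences $(1+\kappa t)^{-\gamma}$ with $\kappa>0$ and $\gamma>1$.

**Proposition 4** *Fix the calendar $\theta_t=t$, $t\in\mathbb{N}$. Assume that $a$ and $b$ are summable, and that $a_t=\int\rho^t\,\nu(d\rho)$ for a probability $\nu$ on $(0,1)$.*

*(i) (M) is more cautious than (L) in every learning problem on this calendar if and only if $\varphi$ is concave and $b_t/a_t$ is nondecreasing.*

*(ii) (M) is more cautious than (L) in every problem on this calendar if and only if $\varphi$ is concave and $(b_t-b_{t+1})/(a_t-a_{t+1})$ is nondecreasing.*

**Proof.** Set $d_t=a_t-a_{t+1}>0$ and $e_t=b_t-b_{t+1}>0$. If $e_t/d_t$ is nondecreasing, the piecewise linear function through the points $(a_t,b_t)$, extended by zero at zero, is concave and increasing. Sufficiency in both cases then follows from Theorem 1, as in Step 1 above.

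For necessity, Steps 2 and 3 remain valid on the fixed calendar. By the Cauchy–Schwarz inequality, $a_{u+1}/a_u$ and $d_{u+1}/d_u$ are nondecreasing in $u$.

If the discount condition in (i) fails, choose $t$ and $r>0$ such that $b_{t+1}/b_t<r/(1+r)<a_{t+1}/a_t$. By (9),
$$F_a^1(u)-F_a^1(u+1)=(1+r)a_{u+1}-ra_u>0\qquad\forall u\geq t.$$
Since $F_a^1(u)\to0$, (M) strictly prefers to start the first arm at date $t$. But $F_b^1(t)<F_b^1(t+1)$, which gives a reversal.

If the discount condition in (ii) fails, choose $t$ and $r$ such that $e_{t+1}/e_t<r<d_{t+1}/d_t$. Then
$$F_a^2(u)-F_a^2(u+1)=d_{u+1}-rd_u>0\qquad\forall u\geq t,$$
and $F_a^2(u)\to0$, whereas $F_b^2(t)<F_b^2(t+1)$. This is again a reversal. □

When $D^i(\theta)=\rho_i^\theta$ for both decision-makers, the two discount conditions of Theorem 3 reduce to $\rho_M\leq\rho_L$. We end with a numerical example where they differ.

Let both decision-makers be risk neutral, with $D^M(\theta)=e^{-\theta}$ and $D^L(\theta)=1/(1+\theta)$. The ratio $D^L/D^M$ is increasing, so (M) is more cautious in every learning problem. Now take the calendar $0,1,2$, a certain gain of zero, and an arm with successive gains $-5,14,0$. The best values, according to the starting date, are as follows.

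| First selection of $R$ | date 0 | date 1 | date 2 | never |
|---|---|---|---|---|
| (M) | **0.150** | 0.055 | −0.677 | 0 |
| (L) | 2.000 | **2.167** | −1.667 | 0 |

The less patient decision-maker invests at once, while the more patient one waits. This agrees with Theorem 3, since $\psi(u)=1/(1-\log u)$ is strictly convex on $(1/e,1]$.
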